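# Exact Approximation Thresholds for Subgroup Set Discovery with Two Numerical Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subgroup set discovery asks for k subgroups whose union best separates a target class from the rest of a dataset. We study what a polynomial-time algorithm can guarantee when it may return O(k^{1+θ}) subgroups, for a fixed θ > 0, and is compared with the best k. The error of a solution is its normalized distance from a perfect WRAcc. With two numerical attributes, the best approximation ratio for this error is exactly r = ⌈1/θ⌉. Moreover, a normalized WRAcc bounded away from zero can be guaranteed when the optimum exceeds 1 − r/⌊(r+1)²/4⌋ by a constant, and not when it falls short of this value by a constant. With any fixed number d ≥ 2 of numerical attributes, the best ratio is Θ(θ^{1−d}) as θ → 0. The lower bounds assume P ≠ NP, and the exact constants use the recently announced Unique Games Theorem. Without that theorem, we show that two attributes already make it NP-hard to tell an almost perfect set of k subgroups from the absence of any useful one. The lower bounds come from an embedding of Boolean constraint problems into numerical data, in which no affordable family of boxes can exploit the geometry.**

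***Index Terms*—Subgroup Discovery, Pattern Set Mining, Hardness of Approximation.**

## I. Introduction

A subgroup is a set of objects described by simple conditions, such as "dose ∈ [10, 20] and weight ∈ [60, 80]". Analysts usually want a few subgroups that together account for a target class. Belfodil et al. [1] formalize this task as maximizing the quality of the *union* of k subgroups (their Problem III-C). They prove it NP-hard and propose the greedy algorithm FSSD. They also show that the greedy scheme has no constant guarantee, and ask whether the problem itself is hard to approximate.

In practice k is a soft constraint, since a longer list may be acceptable if it comes with a guarantee. The underlying question is therefore how much quality each increase in length can buy. Earlier work falls into three families, none of which determines this trade-off.

**(1) Many attributes, or arbitrary sets.** When the number of attributes grows, even one box or one conjunction is hard to fit approximately [2], [3]. Selecting from an arbitrary list of sets is also hard [4]. These reductions do not apply to a fixed number of attributes.

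**(2) Noise-free covering.** Covering all positive points of the plane by the fewest rectangles that avoid the negative points is APX-hard [5]. Greedy covering solves it within a logarithmic factor. No misclassification is allowed in this setting.

**(3) Exact optimization.** Finding k rectangles whose union has maximum signed weight was recently shown to be W[1]-hard [6]. This does not exclude good approximations.

**Contributions.** We determine the trade-off for two numerical attributes, in terms of both error ratio and detection threshold (Theorem 1). For d attributes, we determine the error ratio up to a factor depending on d (Theorem 2). We also answer the question of [1]. Unless P = NP, their problem has no constant-factor approximation with two attributes, for WRAcc and several other usual measures (Theorem 3 and Corollary 1).

One correspondence explains these results. In the plane, a budget of k^{1+θ} rectangles behaves like ⌈1/θ⌉ nominal attributes with no budget at all. One direction uses multi-level range decompositions [7]. The other direction (Theorem 4) is our main technical contribution. It splits nominal values into shares and places them at different scales of the coordinates, so that any box reading two values is negligibly small. Its analysis combines a discrepancy bound in the style of Babai, Nisan and Szegedy [8] with the dense model theorem [9].

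**Outline.** Sec. II fixes notation and Sec. III states the results. Sec. IV gives the algorithms, Sec. V the embedding and Sec. VI the lower bounds. Sec. VII concludes. Two analytic lemmas are proved in the Appendix.

## II. Preliminaries

### A. Input dataset

A *dataset* is a finite set 𝒢 of objects, split into nonempty classes 𝒢⁺ and 𝒢⁻, with d numerical attributes. The attribute values of an object g are g₁, …, g_d, and different objects may have the same values. The *prevalence* is α = |𝒢⁺|/|𝒢|. A *subgroup* is the set of objects in an axis-parallel box. A *subgroup set* 𝒮 covers the union of its members.

### B. Quality of a subgroup set

Let tpr and fpr be the covered fractions of 𝒢⁺ and 𝒢⁻. Put

$$J=\mathrm{tpr}-\mathrm{fpr},\qquad \mathrm{Err}=1-J=(1-\mathrm{tpr})+\mathrm{fpr}.$$

Since WRAcc = α(1−α)J, the informedness J is a normalized WRAcc, and Err is its distance from a perfect score. We write J_k and Err_k for the optimal values over sets of at most k subgroups.

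### C. Tables

An *r-table* is a labeled dataset whose objects, called *rows*, are tuples v ∈ V^r for a finite set V. A *selection* consists of subsets T₁, …, T_r ⊆ V of any size. It covers v if v_j ∈ T_j for some j. The quantities tpr, fpr, J and Err are defined as above.

We describe tables by sampling procedures. All our probabilities have a common denominator of polynomial size, so they can be realized by repeating rows.

## III. Problem Definition and Main Results

**Problem Statement.** Fix d and θ > 0. A *θ-algorithm* receives a dataset with d numerical attributes and an integer k ≥ 1. It runs in deterministic polynomial time and returns at most Ck^{1+θ} subgroups, for some constant C.

The constant C and the polynomial may depend on d, θ and the accuracy ε. For r ≥ 1, let

$$D_r=\lfloor (r+1)^2/4\rfloor,\qquad \gamma_r=1-r/D_r .$$

**Theorem 1.** *Let d = 2, θ > 0, ε > 0 and r = ⌈1/θ⌉.*

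*(a) Some θ-algorithm guarantees Err ≤ (r+ε)·Err_k. If r ≥ 2, none guarantees Err ≤ (r−ε)·Err_k unless P = NP.*

*(b) Some θ-algorithm guarantees J ≥ c(J_k − γ_r) − ε, where c > 0 is an absolute constant. If r ≥ 3, then for every constant C it is NP-hard to distinguish J_k ≥ γ_r − ε from the case where every set of at most Ck^{1+θ} subgroups has J ≤ ε.*

| Exponent 1+θ of the budget | Best error ratio | Detection threshold γ_r |
|---|---|---|
| ≥ 2 | 1 | 0 |
| [3/2, 2) | 2 | 0 |
| [4/3, 3/2) | 3 | 1/4 |
| [5/4, 4/3) | 4 | 1/3 |
| [6/5, 5/4) | 5 | 4/9 |

TABLE I: The first steps of Theorem 1. Ratios are infima.

**Theorem 2.** *Let d ≥ 2, 0 < θ < 1 and ε > 0. Some θ-algorithm approximates Err_k within ⌈(d−1)/θ⌉^{d−1} + ε. Unless P = NP, none approximates it within* $\binom{\lceil 1/\theta\rceil+d-2}{d-1}-\varepsilon$. *For fixed d, both bounds are Θ(θ^{1−d}).*

**Theorem 3.** *For every η > 0 there is θ > 0 such that the following cases are NP-hard to distinguish, with two numerical attributes and any fixed rational prevalence α ∈ (0,1):*

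- *some set of at most k subgroups has tpr ≥ 1−η and fpr ≤ η;*
- *every set of at most k^{1+θ} subgroups has |tpr − fpr| ≤ η.*

**Corollary 1.** *Unless P = NP, Problem III-C of [1] with two numerical attributes has no polynomial-time constant-factor approximation for any of these measures: WRAcc, informedness, Cohen's kappa, linear correlation, the binomial test, Klösgen_ω (0 < ω ≤ 1), cosine and F_β (β > 0).*

One numerical attribute is easy for all these measures. A left-to-right dynamic program lists the pairs (fpr, tpr) that k intervals can achieve.

**N.B.** The lower bounds in Theorems 1 and 2 use the Unique Games Theorem [10], a 2026 preprint. Nothing else depends on it. Remark 1 obtains the order of growth in Theorem 2 without it.

## IV. Algorithms

### A. Leaves and nodes

We use two elementary constructions.

*Cutting.* A finite ordered set with total mass ω can be cut into at most 2ω/δ + 1 intervals, called *leaves*, each of which is a singleton or has mass at most δ. To do so, repeatedly take the longest prefix of mass at most δ, or one point if that prefix is empty. Any two consecutive leaves then have total mass above δ. Shrinking an interval to the leaves it contains loses mass at most 2δ.

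*Grouping* [7]. Given at most M leaves and an integer m ≥ 1, put B = ⌈M^{1/m}⌉. For ℓ = 1, …, m, split the leaves into consecutive groups of B^{m−ℓ}, the last possibly shorter. These groups are the *nodes of level ℓ*. Every run of leaves is a disjoint union of at most 2mB nodes.

### B. Approximating the error

**Proposition 1.** *Fix d ≥ 2, m ≥ 1 and ε > 0, and let r = m^{d−1}. In polynomial time one can find O(k^{1+(d−1)/m}) subgroups with Err ≤ (r+ε)·Err_k.*

Taking m = ⌈(d−1)/θ⌉ gives the upper bounds in Theorems 1(a) and 2. The right decomposition depends on the unknown optimum. We therefore let a fractional solution choose it, using the round-or-cut method [11].

*Proof.* Let n = |𝒢|. Assume k ≤ n and replace attribute values by ranks in [n]. Fix a small rational ξ ∈ (0,1), and put

$$\delta=\xi/(d-1),\quad M=\lfloor 4k/\delta\rfloor+1,\quad B=\lceil M^{1/m}\rceil,\quad K=k(2mB)^{d-1}.$$

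*The relaxation.* The variables are w_{i,t} ≥ 0, for i < d and t ∈ [n], and e_g ∈ [0,1], for g ∈ 𝒢. For a guess λ, require

$$\sum_t w_{i,t}\le 2k\quad(i<d),\qquad \frac1{|\mathcal G^+|}\sum_{g\in\mathcal G^+}e_g+\frac r{|\mathcal G^-|}\sum_{g\in\mathcal G^-}e_g\le\lambda. \tag{1}$$

A *grid* cuts each axis i < d into at most M intervals, its leaves, and groups them into m levels of nodes. A *column* is a product of one node from each of these axes. Each object lies in exactly r columns, one for each choice of levels. Let β_g(w) be the total w-mass of the non-singleton leaves among the d−1 leaves containing g.

The *system of the grid* has additional variables f_{σ,t} ∈ [0,1], for columns σ and t ∈ [n], with f_{σ,0} = 0. Its constraints are

$$\sum_{\sigma,t}\max(0,f_{\sigma,t}-f_{\sigma,t-1})\le K, \tag{2}$$

$$f_{\sigma,g_d}\le e_g\quad(g\in\mathcal G^-,\ \sigma\ni g),\qquad \sum_{\sigma\ni g}f_{\sigma,g_d}\ge 1-e_g-\beta_g(w)\quad(g\in\mathcal G^+). \tag{3}$$

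With auxiliary variables for (2), this is a linear system of polynomial size. Let P_λ be the polytope of pairs (w,e) that satisfy (1) and make the system of *every* grid feasible.

*Validity.* Take k optimal boxes. Let w count their endpoints on each axis i < d, and let e indicate the misclassified objects. Then (1) holds for λ = λ* := (1−tpr) + r·fpr, which is at most r·Err_k.

Given any grid, shrink each box to whole leaves on the axes i < d. Split the resulting boxes into at most K pieces of the form column × interval. Set f_{σ,t} = 1 if a piece with column σ contains t, and 0 otherwise. Constraint (2) and the constraints for negative objects hold. If shrinking uncovers a positive object g, then a non-singleton leaf containing g contains an endpoint, so β_g(w) ≥ 1. Hence (3) holds, and P_{λ*} is nonempty.

*Rounding.* Suppose (w,e) satisfies (1). Build a grid by cutting each axis i < d according to w with parameter δ. Then β_g(w) ≤ ξ for all g. Suppose that the system of this one grid has a solution f.

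Draw τ uniformly from (0, (1−ξ)/r]. For each column σ and each maximal run I of indices t with f_{σ,t} ≥ τ, output the box σ × I. Then:

- By (2), the expected number of boxes is at most rK/(1−ξ).
- A negative object g is covered only if τ ≤ e_g. This has probability at most re_g/(1−ξ).
- A positive object g is missed only if rτ > 1−ξ−e_g. This has probability at most e_g/(1−ξ).

Thus the expected error is at most λ/(1−ξ). Since 1/(1+ξ) + ξ/2 < 1, Markov's inequality gives a threshold with

$$\mathrm{Err}\le\frac{1+\xi}{1-\xi}\,\lambda,\qquad |\mathcal S|\le\frac{2rK}{\xi(1-\xi)}.$$

Only polynomially many thresholds give different outputs, so we can find this one.

*Search.* Run the ellipsoid method on P_λ. At each query point, check (1), build the grid above and solve its system. If the system is feasible, round and stop. Otherwise, a basic Farkas certificate gives a violated inequality that is valid for P_λ and has polynomial encoding length.

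The ellipsoid method decides nonemptiness of such a polytope in polynomial time [12]. So the procedure reaches a rounding step whenever P_λ is nonempty. Try the values λ = a/|𝒢⁺| + rb/|𝒢⁻|, for integers 0 ≤ a, b ≤ n, in increasing order. The first success has λ ≤ λ*. Taking ξ small completes the proof. □

### C. Detecting a signal

**Lemma 1.** *Let d = 2, and fix r ≥ 1 and ε > 0. In polynomial time one can compute r partitions of 𝒢, each into O(k^{1+1/r}) subgroups, such that some union of their parts has J ≥ J_k − ε.*

*Proof.* Give each object mass 1/|𝒢⁺| or 1/|𝒢⁻| according to its class. Cut the first axis with δ = ε/(4k), and group its O(k) leaves into r levels, so that B = O(k^{1/r}). Cut the objects of each node along the second axis with δ′ = ε/(8rBk). Each level gives a partition with O(kB) parts.

Shrink k optimal rectangles along the first axis, losing mass at most ε/2. Split them into at most 2rBk pieces, each of the form node × interval. Shrink each piece along the second axis, losing at most another ε/2 in total. What remains is a union of parts. □

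*Proof of the upper bound in Theorem 1(b).* Consider the union given by Lemma 1. For an object, let b_j ∈ {0,1} indicate whether its part in partition j is used. Put |b| = Σb_j and

$$P(b)=\frac{|b|\,(r+1-|b|)}{D_r}=\frac{r\sum_j b_j-2\sum_{i<j}b_ib_j}{D_r}. \tag{4}$$

We have P(0) = 0, and r/D_r ≤ P(b) ≤ 1 for b ≠ 0. Hence 0 ≤ OR(b) − P(b) ≤ γ_r. This is degree-two approximate inclusion–exclusion, as in [13]. Writing 𝔼₊ and 𝔼₋ for the class averages, we obtain

$$\mathbb E_+P-\mathbb E_-P\ge J_k-\varepsilon-\gamma_r .$$

The absolute values of the coefficients in (4) sum to at most 8. So some product b_i b_j, possibly with i = j, has class averages differing by at least (J_k − ε − γ_r)/8.

For each pair i, j, form the matrix with entries J(s ∩ s′), where s and s′ range over the parts of partitions i and j. Alon and Naor [14] give a deterministic polynomial-time algorithm that finds a submatrix whose sum has absolute value at least c₀ times the largest possible, for an absolute constant c₀ > 0. Applying it to every pair, we find unions of parts X and Y, each from a single partition, with

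$$|J(X\cap Y)|\ge c_0(J_k-\varepsilon-\gamma_r)/8 .$$

The sets X, X^c ∪ Y and X^c ∪ Y^c are unions of parts. Since J(𝒢) = 0,

$$J(X^c\cup Y^c)=-J(X\cap Y),\qquad J(X)+J(X^c\cup Y)=J(X\cap Y).$$

One of the three therefore has J ≥ |J(X ∩ Y)|/2. This proves the bound with c = c₀/16. □

## V. Embedding Tables in Numerical Data

**Theorem 4.** *Fix d ≥ 2, m ≥ 1, 0 < θ < 1/m, C ≥ 1 and ε > 0. Let* $r=\binom{m+d-1}{d-1}$. *A deterministic polynomial-time algorithm maps each r-table to a dataset with d numerical attributes and an integer k such that:*

*(i) the pair (fpr, tpr) of every selection is attained by at most k subgroups;*

*(ii) for every set 𝒮 of at most Ck^{1+θ} subgroups, there is a random selection whose expected fpr and tpr are each within ε of those of 𝒮.*

### A. Hiding a value in d shares

Let Ω be a finite set. A *cylinder function* on Ω^d is a product of [0,1]-valued functions, each of which ignores at least one coordinate. Let ‖f‖ be the supremum of |𝔼[fφ]| over cylinder functions φ, under the uniform measure. We need the following form of the dense model theorem [9], proved in Appendix A.

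**Lemma 2.** *For every ξ > 0 there is δ > 0, independent of Ω, with the following property. If 0 ≤ f ≤ ν, 𝔼ν = 1 and ‖ν−1‖ ≤ δ, then some f̃ : Ω^d → [0,1] satisfies ‖f−f̃‖ ≤ ξ.*

Add unused values so that the value set V of the table is a vector space over 𝔽₂. Let F be a field of characteristic two with |F| ≥ |V|, and let L : F → V be an 𝔽₂-linear surjection. Put Ω = F × V and define

$$h\big((s_1,t_1),\dots,(s_d,t_d)\big)=L(s_1\cdots s_d)+t_1+\dots+t_d .$$

All fibers of h have the same size. Thus ν_v = |V|·1[h = v] has mean 1 for every v ∈ V.

**Lemma 3.** *For every v ∈ V, we have* $\|\nu_v-1\|\le |V|\,(d/|F|)^{1/2^d}$.

*Proof.* We follow the method of [8]. Write ν_v − 1 = Σ χ(v)χ(h), summing over the nontrivial characters χ of V. Fix χ, a cylinder function φ and the values t_i. The character ψ = χ∘L of F is nontrivial. Applying Cauchy–Schwarz once in each coordinate gives

$$\big|\mathbb E_s[\psi(s_1\cdots s_d)\,\varphi]\big|^{2^d}\le \mathbb E_{s,s'}\,\psi\Big(\prod_i(s_i+s_i')\Big)=\Pr\Big[\prod_{i<d}(s_i+s_i')=0\Big]\le \frac d{|F|}.$$

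Average over the t_i and sum over χ. □

Set ξ = ε/(2r). Choose F, of size polynomial in |V|, so that Lemma 2 applies with this ξ to every ν_v.

### B. The construction

Index the r attributes of the table by the *shapes*

$$\Delta=\{a\in\mathbb Z_{\ge0}^d:\ a_1+\dots+a_d=m\}.$$

Each shape a has d *shares*, x_a = (x_{a,1}, …, x_{a,d}) ∈ Ω^d. There are W = |Ω|^{dr} possible share vectors x = (x_a)_{a∈Δ}. We also use *pads* z_{i,j} ∈ [Q], for i ∈ [d] and j ∈ [m], where Q is chosen below.

For 0 ≤ j ≤ m, the *block* X_{i,j} lists the shares x_{a,i} with a_i = j. The i-th coordinate of the point (x,z) is the lexicographic rank of the word

$$X_{i,0},\ z_{i,1},\ X_{i,1},\ z_{i,2},\ \dots,\ z_{i,m},\ X_{i,m}.$$

For each row v, create one object with the label of v at every point (x,z) such that h(x_a) = v_a for all a. Every row produces the same number of objects. Set k = rWQ^m.

### C. Proof of Theorem 4

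*Part (i).* An *a-cell* fixes, in each coordinate i, the prefix ending with X_{i,a_i}. It is a box and it determines x_a. It fixes m pads, so there are at most WQ^m such cells for each shape.

Given a selection, take for each a the a-cells with h(x_a) ∈ T_a. These at most k boxes cover exactly the objects produced by covered rows.

*Part (ii), step 1: discard small boxes.* In coordinate i, a *j-piece* fixes the prefix ending with X_{i,j}. If j < m, it may also restrict z_{i,j+1} to a range.

An interval of words of length 2m+1 is a union of at most 4m+2 sets that fix a prefix and restrict the next letter to a range. If that letter is a pad, the set is a piece. If it is a block, the set is a union of at most W pieces. Consequently, each box is a union of at most N = ((4m+2)W)^d products of pieces. Each product has a *level* b ∈ {0, …, m}^d, meaning that its i-th factor is a b_i-piece.

A product of level b fixes Σb_i pads. It therefore covers at most a fraction Q^{−Σb_i} of the objects of any row. Discard all products arising from 𝒮 with Σb_i > m. For each row, the covered fraction changes by at most

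$$Ck^{1+\theta}N\,Q^{-(m+1)}=C\,(rW)^{1+\theta}N\,Q^{m\theta-1}.$$

As mθ < 1, some Q polynomial in W makes this at most ε/2. With this choice, the construction has polynomial size.

*Step 2: identify what each remaining box can read.* Assign every remaining product, of level b, to a shape a with a ≥ b coordinatewise. Let u_a(x,z) be 1 if (x,z) lies in no product assigned to a, and 0 otherwise.

Call the share x_{a′,i} *visible to a* if a′_i ≤ a_i. The function u_a depends only on the pads and the shares visible to a. All of x_a is visible to a. If a′ ≠ a, then a′_i > a_i for some i, because the two shapes have the same sum. Hence:

(∗) *For every a′ ≠ a, at least one share of x_{a′} is not visible to a.*

The fraction of the objects of row v that the remaining products leave uncovered is

$$\mathbb E_{x,z}\prod_{a\in\Delta}\nu_{v_a}(x_a)\,u_a(x,z), \tag{5}$$

where x and z are uniform.

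*Step 3: make the shares independent of the row.* Fix a shape a and a value y ∈ V. For each setting of the pads and of the visible shares outside x_a, apply Lemma 2 to the function x_a ↦ ν_y(x_a)u_a(x,z). Together, the resulting functions define ũ_{a,y}(x,z) ∈ [0,1]. This function again depends only on the pads and the shares visible to a.

In (5), replace the factors ν_{v_a}u_a by ũ_{a,v_a}, one shape at a time. To bound the change at shape a, fix z and all x_{a′} with a′ ≠ a. By (∗), every other function u_{a′} or ũ_{a′,v_{a′}} ignores a coordinate of x_a. Their product is thus a cylinder function of x_a.

The other densities ν_{v_{a′}}(x_{a′}) that have not yet been replaced do not depend on x_a. Their product is nonnegative and has mean 1 over the fixed variables. The replacement therefore changes the expectation by at most ξ. After r replacements, (5) is within ε/2 of

$$\mathbb E_{x,z}\prod_{a\in\Delta}\tilde u_{a,v_a}(x,z). \tag{6}$$

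*Step 4: define the selection.* Draw (x,z) uniformly. Then, independently for each a and y, put y in T_a with probability 1 − ũ_{a,y}(x,z). Row v is uncovered with probability exactly (6).

For every row, this probability is within ε of the fraction of its objects that 𝒮 leaves uncovered. Averaging over each class proves (ii). □

## VI. Lower Bounds

For 0 < θ < 1, we apply Theorem 4 with m = ⌈1/θ⌉ − 1. It gives r = ⌈1/θ⌉ when d = 2, and the binomial coefficient of Theorem 2 in general. A linear inequality in (fpr, tpr) that holds for every selection also holds for random selections in expectation. It therefore transfers to subgroup sets, up to an arbitrarily small constant. It remains to construct hard r-tables.

### A. Tables from Unique Games

We use the standard long-code reduction [15], [16]. The matching of pair marginals against quadratic polynomials follows the ideas of [17].

A unique game is a bipartite graph with a permutation π_{uv} of [R] on each edge. A labeling σ satisfies the edge if σ(u) = π_{uv}(σ(v)). By [10], for every η > 0 there is R for which it is NP-hard to distinguish games of value at least 1−η from games of value at most η. We use the equivalent unweighted, left-regular form [15].

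Under the p-biased measure on {0,1}^R, let Inf_ℓ denote the influence of coordinate ℓ. Let T_ρ be the noise operator, which resamples each bit with probability 1−ρ. For a distribution μ on {0,1}^r, write 𝔼_μ Πf_j for the mean of Π_j f_j(x^j) when the tuples (x^1_ℓ, …, x^r_ℓ), ℓ ∈ [R], are drawn independently from μ. The next lemma is derived from Mossel's results [18] in Appendix B.

**Lemma 4.** *Let r ≥ 2. Let μ and μ′ be distributions on {0,1}^r that give positive probability to every nonzero string, and under which every coordinate has mean p. For every ε > 0 there are ρ ∈ (0,1) and τ, κ > 0, independent of R, with the following properties. Suppose f₁, …, f_r : {0,1}^R → [0,1] satisfy Inf_ℓ(T_ρ f_j) ≤ τ for all ℓ and j.*

*(i) If 𝔼f_j ≥ ε for all j, then 𝔼_μ Πf_j ≥ κ.*

*(ii) If μ and μ′ have the same pair marginals, then |𝔼_μ Πf_j − 𝔼_{μ′} Πf_j| ≤ ε.*

*The table.* Let μ₊ and μ₋ be rational distributions on {0,1}^r, with all coordinate means equal to p ∈ (0,1). To sample a row of class ±, choose a uniform left vertex u and r independent uniform edges uv₁, …, uv_r. Draw x^1, …, x^r coordinatewise from μ_±. The j-th entry of the row is (v_j, x^j∘π_{uv_j}).

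*Games of value at least 1−η.* Take a labeling σ of that value, and select (v,y) exactly when y_{σ(v)} = 1. All r edges are satisfied with probability at least 1−rη. Hence

$$|\mathrm{tpr}-\mu_+(b\ne0)|\le r\eta,\qquad|\mathrm{fpr}-\mu_-(b\ne0)|\le r\eta. \tag{7}$$

*Games of value at most η.* Given a selection, put f_{v,j}(y) = 1[(v,y) ∉ T_j] and φ_{u,j}(x) = 𝔼_v f_{v,j}(x∘π_{uv}). Then

$$1-\mathrm{tpr}=\mathbb E_u\mathbb E_{\mu_+}\prod_j\varphi_{u,j},\qquad 1-\mathrm{fpr}=\mathbb E_u\mathbb E_{\mu_-}\prod_j\varphi_{u,j}. \tag{8}$$

Call u *bad* if Inf_ℓ(T_ρ φ_{u,j}) > τ for some ℓ and j, and give it such a label ℓ. By convexity, at least a fraction τ/2 of its edges satisfy Inf_{π_{uv}^{-1}(ℓ)}(T_ρ f_{v,j}) ≥ τ/2.

The influences of T_ρ f_{v,j} sum to at most 1/(1−ρ). So each v has at most 2r/(τ(1−ρ)) labels with influence at least τ/2 for some j. Labeling v with a random one of them shows that

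$$\Pr[u\text{ is bad}]\le \frac{4r\eta}{\tau^2(1-\rho)} .$$

We choose η last, small enough that this probability is at most ε.

### B. The error ratio

*Proof of the lower bounds in Theorems 1(a) and 2.* Fix a small rational ε. Let μ₊ be a uniform unit vector with probability 1−ε, and a uniform nonzero string otherwise. Its coordinate mean is p ≤ 1/r + ε. Let μ₋ be the all-ones string with probability p, and the zero string otherwise.

Apply Lemma 4(i) to μ₊, decreasing κ so that 1/κ is an integer. Require also that 2rη ≤ κε.

Suppose the game has value at most η. For every u that is not bad,

$$\mathbb E_{\mu_-}\prod_j\varphi_{u,j}\ \le\ \min_j\mathbb E\varphi_{u,j}\ \le\ \varepsilon+\kappa^{-1}\,\mathbb E_{\mu_+}\prod_j\varphi_{u,j}.$$

By (8), every selection satisfies

$$1-\mathrm{fpr}\le 2\varepsilon+(1-\mathrm{tpr})/\kappa. \tag{9}$$

Now add negative rows (∗, …, ∗), where ∗ is a new value, until the original negative rows form a fraction κ of their class. By (9), every selection of the new table has Err ≥ κ(1−2ε).

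If the game has value at least 1−η, then (7) gives a selection of the new table with Err ≤ κ(1/r + 2ε).

Apply Theorem 4 with accuracy κε/2. It is then NP-hard to distinguish Err_k ≤ κ(1/r + 2ε) from the case where all sets of at most Ck^{1+θ} subgroups have Err ≥ κ(1−3ε). The ratio tends to r as ε → 0. □

**Remark 1.** For r ≥ 3, the lower bound r−1−ε holds without [10]. In r-uniform hypergraphs with n vertices and degree bounded by a constant D = D(r,ε), it is NP-hard to distinguish a vertex cover of size at most (1+ε)n/(r−1) from all covers having size at least (1−ε)n ([19]; see [20, Theorem 5] for the degree bound).

Take the hyperedges as positive rows and the tuples (v, …, v) as negative rows. A small cover gives tpr = 1 and fpr ≤ (1+ε)/(r−1). In the other case, the (1−fpr)n vertices selected in no attribute span at least (1−fpr−ε)n hyperedges, all uncovered. There are at most Dn hyperedges, so (9) holds with κ = 1/D. The proof then continues as above.

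### C. The detection threshold

*Proof of the lower bound in Theorem 1(b).* Let s = ⌊(r+1)/2⌋, so that D_r = s(r+1−s). Define two permutation-invariant distributions on {0,1}^r by the law of |b|:

- under μ₋, |b| = s with probability r/D_r, and |b| = 0 otherwise;
- under μ₊, |b| = r with probability (s−1)/((r−1)(r+1−s)), and |b| = 1 otherwise.

Both give |b| the mean r/(r+1−s). Both give the polynomial P of (4) the mean r/D_r. They therefore agree on the first two moments of |b| and, by symmetry, on all pair marginals. Moreover, μ₊(b ≠ 0) − μ₋(b ≠ 0) = γ_r.

Mix each distribution with the uniform one, with weight ε. The pair marginals still agree, and Lemma 4(ii) now applies.

By (7), a game of value at least 1−η gives a selection with J ≥ (1−ε)γ_r − 2rη. By (8), a game of value at most η gives |J| ≤ 2ε for every selection. Take η ≤ ε/r, apply Theorem 4 with accuracy ε, and rescale ε. □

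### D. Almost perfect versus useless

*Proof of Theorem 3.* Consider systems of equations x₁+x₂+x₃ = c over 𝔽₂, each with three distinct variables. Håstad [21] proved that, for every δ > 0, it is NP-hard to distinguish systems of value at least 1−δ from systems of value at most 1/2+δ.

*A 3-table.* Choose a random equation and a random order of its variables. Choose bits b₁, b₂, b₃ uniformly, subject to having sum c+1 for a positive row and sum c for a negative row. The row is ((x₁,b₁), (x₂,b₂), (x₃,b₃)).

Given an assignment σ of value at least 1−δ, select (x,b) when b ≠ σ(x). On a satisfied equation, positive rows are always covered, and negative rows are covered with probability 3/4. Thus tpr ≥ 1−δ and fpr ≤ 3/4+δ.

Now suppose the value is at most 1/2+δ. Consider the symmetric trilinear form

$$\Phi(f_1,f_2,f_3)=\mathbb E\big[(-1)^c f_1(x_1)f_2(x_2)f_3(x_3)\big].$$

The polynomial Φ(f,f,f) is odd and multilinear in the values of f, and it is at most 2δ on ±1-valued functions. Hence |Φ(f,f,f)| ≤ 2δ whenever |f| ≤ 1. For independent random signs s_j and f_s = Σs_j f_j,

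$$\Phi(f_1,f_2,f_3)=\tfrac16\,\mathbb E_s\big[s_1s_2s_3\,\Phi(f_s,f_s,f_s)\big].$$

This gives |Φ(f₁,f₂,f₃)| ≤ 9δ/8 whenever all |f_j| ≤ 1/2.

For any selection, let u_j indicate the unselected values of attribute j, and put f_j(x) = (u_j(x,0) − u_j(x,1))/2. Expanding the parity condition gives J = 2Φ(f₁,f₂,f₃). Therefore |J| ≤ 3δ.

*Amplification.* Form a 3^t-table whose attributes are indexed by j ∈ {1,2,3}^t. To sample a row, draw t independent rows v^1, …, v^t of the 3-table, all from the same class. Attribute j has value (v^1_{j_1}, …, v^t_{j_t}).

In the first case, select a tuple when all its entries were selected above. A row is then covered exactly when each v^i is covered. Thus tpr ≥ 1−tδ and fpr ≤ (3/4+δ)^t.

In the second case, fix any selection and change the class of v^1, …, v^t one at a time. With the other t−1 rows fixed, group the attributes by j_i. Coverage of the whole row becomes coverage of v^i by a selection of the 3-table. Each change therefore moves the coverage probability by at most 3δ, and |J| ≤ 3tδ.

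Choose t with (4/5)^t ≤ η, and δ ≤ min(1/20, η/(6t)). Apply Theorem 4 with d = 2, m = 3^t − 1, θ = 3^{−t} and accuracy η/4. Finally, repeat all objects of each class a suitable number of times to obtain prevalence α. This changes neither tpr nor fpr. □

*Proof of Corollary 1.* Write x = fpr, y = tpr and s = αy + (1−α)x. We use the formulas of [1, Table VII].

First take α = 1/2. WRAcc, informedness and kappa are constant multiples of y−x. The Klösgen measure is s^{ω−1}(y−x)/4, and the binomial test is its case ω = 1/2. Linear correlation is (y−x)/(2√(s(1−s))). In the first case of Theorem 3, all these measures are bounded away from 0. In the second case, |y−x| ≤ min(η, 2s, 2(1−s)), so they all tend to 0 with η.

For the last two measures, take η = α² and put q = y + (1/α−1)x. Cosine is y/√q and F_β is (1+β²)y/(q+β²). In the first case, both tend to 1 as α → 0. In the second case, either y ≤ 2η, or x ≥ y/2 and hence q ≥ y/(2α). Either way, both tend to 0. □

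## VII. Conclusion

With two numerical attributes, the attainable error ratio and the detection threshold are step functions of the exponent of the budget. Both jump only at the exponents 1+1/r. The lower bounds apply to every polynomial-time method, including FSSD, which is polynomial for a fixed number of attributes. They concern worst-case data and do not contradict its good empirical behavior.

Two questions remain. For d ≥ 3, the bounds of Theorem 2 differ by a factor depending on d, and we do not know the exact ratio. We also do not determine the best ratio for a budget of k times a power of log k, since Theorem 4 needs θ to be a constant.

## Appendix

### A. Proof of Lemma 2

The dense model theorem originates in work of Green, Tao and Ziegler. We reproduce the duality proof, due to [9] and independently to Gowers.

Let 𝒦 be the convex hull of the cylinder functions and their negatives. It is compact, contains the constant 1 and is closed under multiplication. Choose a polynomial p(t) = Σp_j t^j within ξ/4 of t₊ = max(t,0) on [−1,1]. Set δ = ξ/(2(1+Σ|p_j|)).

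Suppose no f̃ exists. By the minimax theorem, some φ ∈ 𝒦 satisfies 𝔼[(f−f̃)φ] > ξ for every f̃ with values in [0,1]. Take f̃ = 1[φ > 0]. Since fφ ≤ νφ₊, we get 𝔼[(ν−1)φ₊] > ξ.

As 𝔼|ν−1| ≤ 2, it follows that 𝔼[(ν−1)p(φ)] > ξ/2. But every power of φ lies in 𝒦, so this expectation is at most δΣ|p_j| ≤ ξ/2, a contradiction. □

### B. Proof of Lemma 4

Split the r coordinates into two nonempty sets. The all-ones string on either side occurs together with every string on the other side. The associated bipartite support graph is thus connected, so the correlation between the two sides is below 1 [18, Lemma 2.9]. Two results of [18] then apply to [0,1]-valued functions, for both μ and μ′ and uniformly in R.

- **(M1)** [18, Lemma 6.2]. For every ε′ > 0 and every ρ close enough to 1, replacing each f_j by T_ρ f_j changes 𝔼_μ Πf_j by at most ε′.
- **(M2)** [18, Theorem 1.14]. For every ε > 0 there are Γ, τ₀ > 0 such that 𝔼_μ Πf_j ≥ Γ whenever all means are at least ε and all influences are at most τ₀.

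Choose ρ so that passing from f_j to f′_j = T_{ρ²} f_j changes both expectations by at most min(Γ/2, ε/4). The function f′_j has the same mean as f_j, and its influences are at most those of T_ρ f_j. Part (i) follows with κ = Γ/2 and any τ ≤ τ₀.

For part (ii), change the coordinates ℓ ∈ [R] from μ to μ′ one at a time. In every intermediate distribution, each x^j is p-biased. Let ∂_ℓ be the discrete derivative, so that Inf_ℓ(f) = p(1−p)‖∂_ℓ f‖₂². Write

$$f'_j=A_j+(x^j_\ell-p)\,\partial_\ell f'_j ,$$

where A_j ∈ [0,1] and ∂_ℓ f′_j ∈ [−1,1] do not depend on coordinate ℓ. Expand the product over j. Terms with at most two derivatives keep the same expectation, because the pair marginals agree. By Hölder's inequality, the other terms change by at most 2^{r+1} Σ_j 𝔼|∂_ℓ f′_j|³ in total.

Hypercontractivity [22] gives q ∈ (2,3], depending only on p and ρ, such that ‖T_ρ φ‖_q ≤ ‖φ‖₂ for all φ. Since ∂_ℓ f′_j = ρT_ρ ∂_ℓ T_ρ f_j,

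$$\mathbb E|\partial_\ell f'_j|^3\le\mathbb E|\partial_\ell f'_j|^q\le\Big(\frac{\mathrm{Inf}_\ell(T_\rho f_j)}{p(1-p)}\Big)^{q/2}.$$

These influences are at most τ, and for each j they sum to at most 1/(1−ρ). The total change over all ℓ is therefore O(τ^{q/2−1}), with a constant independent of R. For small τ it is at most ε/2. Adding the two smoothing errors proves (ii). □
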